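# ACG: Relative Backward Error Bounds for Conjugate Gradient with Approximate Dot Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dot product kernels can guarantee the accuracy of each call, but such a guarantee does not say whether a solver built on them converges. We study Conjugate Gradient (CG) when its two dot products have relative error at most $\varepsilon$ and all other operations are exact. We prove that if $(4k-1)\varepsilon<1$, the first $k$ iterations reproduce the coefficients of exact CG for a matrix whose eigenvalues are *relatively* close to the original ones, and the two error curves are comparable. For small $k\varepsilon$ the relative distance is $O(k\varepsilon)$, whatever the dimension or the condition number $\kappa$. The threshold is sharp: beyond it, a fixed error pattern stops all progress on every system. Consequently, for $\kappa\ge2$ and $\tau\le1/2$, the largest $\varepsilon$ that guarantees an error reduction by $\tau$ on all systems has order $1/(\sqrt\kappa\log(1/\tau))$. For conditionally unbiased errors and small $\varepsilon\sqrt k$, the distance is $\varepsilon\sqrt k$ up to a logarithmic factor with high probability, so $\varepsilon\approx\kappa^{-1/4}$ suffices up to logarithms.

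## 1. Introduction

Approximate computing trades accuracy in a low level kernel for time or energy. In scientific computing this trade is acceptable only when its effect on the calling application can be controlled. Diffenderfer, Osei-Kuffuor and Menon [4] designed **qdot**, a dot product kernel with a tunable error bound, and substituted it for both dot products of CG. Their Approximate Conjugate Gradient method (ACG) kept the iteration count of CG at very loose tolerances. They note that these experiments are not a rigorous analysis.

One body of related theory concerns inexact Krylov methods. It covers approximate matrix-vector products in CG [6], and approximate inner products in GMRES, which orthogonalizes against all earlier vectors [5]. The short recurrence of ACG has no such protection.

Another concerns finite precision. Building on work of Paige [11], Greenbaum [7] showed that a perturbed Lanczos or CG recurrence is an exact one for a matrix with eigenvalues clustered about the original eigenvalues. Chen [3] obtained clusters of radius $\mathrm{poly}(k)\,\varepsilon\|A\|$. Knyazev [9] minimized the perturbation in that construction, and Sinha [13] treated block Lanczos. These results allow errors in every operation, but their radii are absolute. They keep the lowest cluster away from zero only when $\mathrm{poly}(k)\,\varepsilon\kappa<1$, and applying them to the bidiagonal form of CG would still cost a factor $\sqrt\kappa$.

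In this paper, we ask for how many iterations ACG remains a CG method when only its dot products are approximate. The answer is about $1/(4\varepsilon)$, for every matrix. Until then ACG has a backward error that is relative at each eigenvalue and does not involve $\kappa$. Unbiased errors extend this range to $\varepsilon^{-2}$, up to logarithms and with high probability. To our knowledge, no bound of this kind was known.

The proofs use several existing ideas. Extending the computed recurrence and locating the spectrum of the extension is Greenbaum's strategy [7]. The use of the triangular part of the Gram matrix is due to Paige [11, 12]. The quantity $\Delta_j$ below is a form of the Lax invariant of the discrete Neumann system [10], also familiar from Green's function identities for Jacobi operators [14]. Our contribution is to control its drift on a relative scale and to convert that control, through an energy identity, into spectral localization.

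Section 2 defines the solver and its backward error. Section 3 proves the bounds and uses them to select a tolerance. Section 4 examines their tightness, with exact examples in place of numerical experiments.

### 1.1. Notation

The matrix $A$ is symmetric positive definite with condition number $\kappa$, and $x_*=A^{-1}b\ne x_0$. We write $\mathcal E_j=\|x_*-x_j\|_A/\|x_*-x_0\|_A$. The letter $\lambda$ ranges over the eigenvalues of $A$. Using the relative distance of [2], we set

$$\Lambda_\delta=\{z\ge0:\ |z-\lambda|\le\delta\sqrt{\lambda z}\ \text{ for some }\lambda\}.$$

This is a compact subset of $(0,\infty)$. For $z\ge0$ not an eigenvalue, let $K(z)=\max_\lambda(\lambda+z)/|\lambda-z|$. Then

$$K(z)^2-1=\max_\lambda\frac{4\lambda z}{(\lambda-z)^2},\qquad\text{and this is less than }4/\delta^2\text{ when }z\notin\Lambda_\delta. \tag{1.1}$$

Quantities with index $-1$ are zero unless stated otherwise.

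## 2. Error Bounded Approximate Solvers

We analyze the recurrence of [4] with an arbitrary dot product kernel.

**Algorithm 1 (ACG).** Set $r_0=b-Ax_0$. For $j=0,\dots,k-1$:

1. Obtain a positive approximation $c_j$ of $r_j^Tr_j$.
2. Set $p_j=r_j+(c_j/c_{j-1})p_{j-1}$, with $p_0=r_0$.
3. Obtain a positive approximation $d_j$ of $p_j^TAp_j$.
4. Set $\alpha_j=c_j/d_j$, $\ x_{j+1}=x_j+\alpha_jp_j$, and $r_{j+1}=r_j-\alpha_jAp_j$.

Apart from the two approximations, all operations are exact. If $r_j=0$ or $p_j=0$, the run stops and later iterates equal $x_j$.

**Definition 2.1.** The *ratios* of a run are $n_{2j}=r_j^Tr_j/c_j$ and $n_{2j+1}=p_j^TAp_j/d_j$. Its *variation* is $V=n_0^{-1}\sum_j|n_{j+1}-n_j|$, summed over the run. The run has *accuracy* $\varepsilon$ if $|1/n_j-1|\le\varepsilon$ for all $j$.

A run of accuracy $\varepsilon<1$ has at most $2k$ ratios, all in $[\frac1{1+\varepsilon},\frac1{1-\varepsilon}]$. Hence

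$$V\le\frac{(4k-2)\varepsilon}{1-\varepsilon},\qquad\text{so }V<1\text{ whenever }(4k-1)\varepsilon<1. \tag{2.1}$$

**Definition 2.2.** A *model of radius $\delta$ and distortion $\Gamma$* for a run is a system $\hat A\hat x=\hat b$, with $\hat A$ symmetric, such that:

- the eigenvalues of $\hat A$ lie in $\Lambda_\delta$;
- exact CG on this system, started at zero, produces the same scalars $c_j,d_j$ as the run;
- its relative errors satisfy $\Gamma^{-1}\hat{\mathcal E}_j\le\mathcal E_j\le\Gamma\hat{\mathcal E}_j$ for $j\le k$.

A model transfers the minimax bound for exact CG, including its benefits for clustered spectra, to ACG:

$$\mathcal E_k\le\Gamma\min_{\deg P\le k,\ P(0)=1}\ \max_{z\in\Lambda_\delta}|P(z)|. \tag{2.2}$$

We first record how the errors accumulate. A similar recursion appears in Al-Baali's analysis of inexact line searches [1].

**Lemma 2.3.** *Let $E_j=\|x_*-x_j\|_A^2$. In any run, $E_j-E_{j+1}=\alpha_jc_j\omega_j$, where*

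$$\omega_j=n_0-\sum_{i=0}^{2j}(-1)^i(n_{i+1}-n_i). \tag{2.3}$$

*Proof.* Put $\sigma_j=p_j^Tr_j/c_j$. Then $\sigma_0=n_0$ and $p_j^Tr_{j+1}=c_j(\sigma_j-n_{2j+1})$, so $\sigma_{j+1}=\sigma_j-n_{2j+1}+n_{2j+2}$. Also

$$E_j-E_{j+1}=2\alpha_jp_j^Tr_j-\alpha_j^2p_j^TAp_j=\alpha_jc_j(2\sigma_j-n_{2j+1}),$$

and $2\sigma_j-n_{2j+1}=\omega_j$. ∎

## 3. ACG: Backward Error Analysis

To construct a model, we extend the run indefinitely by prescribing its later ratios. Sections 3.1 and 3.2 apply to any such extension.

### 3.1. Bidiagonal Form and a Conserved Quantity

Define

$$B=\begin{pmatrix}0&A^{1/2}\\A^{1/2}&0\end{pmatrix},\quad \Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad v_{2j}=\frac{(-1)^j}{\sqrt{c_j}}\binom{r_j}{0},\quad v_{2j+1}=\frac{(-1)^j}{\sqrt{d_j}}\binom{0}{A^{1/2}p_j},$$

and let $e_{2j}=\sqrt{d_j/c_j}$ and $e_{2j+1}=\sqrt{c_{j+1}d_j}/c_j$. The updates of $p_j$ and $r_{j+1}$ become the Golub–Kahan recurrence

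$$Bv_j=e_jv_{j+1}+e_{j-1}v_{j-1},\qquad\|v_j\|^2=n_j,\qquad\Sigma v_j=(-1)^jv_j. \tag{3.1}$$

In particular $v_j\perp v_{j\pm1}$. No other orthogonality is assumed. If the extended run stops with last vector $v_m$, then (3.1) holds at $j=m$ with $e_m=0$ and $v_{m+1}=0$.

For real $z$ that is not an eigenvalue of $A$, choose $s$ with $s^2=z$ and put $R=(B-s)^{-1}=(B+s)(B^2-z)^{-1}$. Define

$$g_j=v_j^TRv_j=s\,v_j^T(B^2-z)^{-1}v_j,\qquad f_j=e_jv_j^TRv_{j+1}=e_jv_j^TB(B^2-z)^{-1}v_{j+1},$$

and $q_j=4e_j^2g_jg_{j+1}$. Both $f_j$ and $q_j$ are real functions of $z$, even when $s$ is imaginary. For $t>0$, let

$$Q_j(t)=-q_j(-t)=4te_j^2\;v_j^T(B^2+t)^{-1}v_j\;\,v_{j+1}^T(B^2+t)^{-1}v_{j+1}\ge0. \tag{3.2}$$

**Lemma 3.1.** *For every $j$,*

$$f_j+f_{j-1}=n_j+sg_j=v_j^TB^2(B^2-z)^{-1}v_j, \tag{3.3}$$

$$\Delta_j(z):=(2f_j-n_j)^2-q_j=(2f_{j-1}-n_j)^2-q_{j-1}. \tag{3.4}$$

*Moreover, for $z>0$ and $K=K(z)$,*

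$$|q_j(z)|\le K^2Q_j(z),\qquad q_j(z)\le(K^2-1)\sup_{t>0}Q_j(t). \tag{3.5}$$

*Proof.* Multiplying (3.1) by $v_j^TR$ gives (3.3). Let $w_+=e_jv_{j+1}$ and $w_-=e_{j-1}v_{j-1}$. Since $w_++w_-=Bv_j$, $BR=I+sR$ and $v_j\perp w_\pm$,

$$e_j^2g_{j+1}-e_{j-1}^2g_{j-1}=(w_++w_-)^TR(w_+-w_-)=s(f_j-f_{j-1}).$$

Multiply by $4g_j$ and use (3.3). This gives $q_j-q_{j-1}=4(f_j+f_{j-1}-n_j)(f_j-f_{j-1})$, which is (3.4).

The first bound in (3.5) follows from $|\lambda-z|^{-1}\le K/(\lambda+z)$. For the second, suppose $q_j(z)>0$. Then the quadratic forms of $(B^2-z)^{-1}$ at $v_j$ and $v_{j+1}$ have a common sign $\pm$. Let $t$ be the nearest eigenvalue above $z$ if the sign is positive, and the nearest below otherwise. Every eigenvalue satisfies

$$\frac{\pm1}{\lambda-z}\le\frac{2t}{|t-z|}\cdot\frac1{\lambda+t}.$$

Hence $q_j(z)\le4zt(t-z)^{-2}Q_j(t)$, and (1.1) completes the proof. ∎

Thus $\Delta_0=n_0^2$, and $\Delta_j$ changes only when the ratio changes.

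### 3.2. Energy Identity and Construction of the Model

Let $J$ be the Jacobi matrix with zero diagonal and off-diagonal entries $e_j$. Its orthonormal polynomials satisfy $P_0=1$ and $sP_j=e_jP_{j+1}+e_{j-1}P_{j-1}$.

For any real sequence $u$, put $y_j=\sum_{i\le j}u_iv_i$ and $\tilde u_j=v_j^T(y_j+y_{j-1})$. Then

$$\|y_j\|^2-\|y_{j-1}\|^2=u_j\tilde u_j. \tag{3.6}$$

Now take $s$ real, with $z=s^2$ not an eigenvalue of $A$, and let $u_j=P_j(s)$. If $J$ is finite with last index $m$, we consider only eigenvalues $s$ of $J$ and put $u_{m+1}=0$. The symmetric matrix $M(z)=\Sigma(B^2+z)(B^2-z)^{-1}$ has norm $K(z)$. Define the energy

$$H_j=\frac12\sum_{i\le j}\big(\tilde u_i^2+\Delta_iu_i^2\big)-\sum_{i<j}(-1)^i(n_{i+1}-n_i)\,y_i^TMy_i. \tag{3.7}$$

Although $H_j$ is a sum over the whole run, it depends only on data at the indices $j$ and $j+1$.

**Lemma 3.2.** *If the $e_j$ and $n_j$ are bounded, then $H_j\le C(u_j^2+u_{j+1}^2)$ with $C$ independent of $j$. If $J$ is finite, then $y_m=0$ and $H_m=0$.*

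*Proof.* Telescoping (3.1) gives

$$(B-s)y_j=e_j(u_jv_{j+1}-u_{j+1}v_j). \tag{3.8}$$

For a real parameter $n$, define

$$\gamma_j^-=2v_j^Ty_j-nu_j,\qquad\gamma_j^+=2v_{j+1}^Ty_j+nu_{j+1},\qquad\tilde y_j(n)=e_jR\big(\gamma_j^-v_{j+1}-\gamma_j^+v_j\big).$$

We claim that $H_j=y_j^T\tilde y_j(n_j)$. Both assertions then follow from (3.8).

First we pass from $j-1$ to $j$, with $n=n_j$ in both terms. Then $\gamma_j^-=\gamma_{j-1}^+=\tilde u_j$. By (3.1), (3.8) and $v_j\perp v_{j\pm1}$,

$$\begin{aligned}e_j\gamma_j^++e_{j-1}\gamma_{j-1}^-&=2v_j^TBy_j+n_j(e_ju_{j+1}-e_{j-1}u_{j-1})\\&=2s\,v_j^Ty_j-n_j(e_ju_{j+1}+e_{j-1}u_{j-1})=s\tilde u_j.\end{aligned}$$

Therefore $\tilde y_j-\tilde y_{j-1}=\tilde u_jR(B-s)v_j=\tilde u_jv_j$. With $W=2f_j-n_j$, (3.8) also gives

$$\tilde u_j=Wu_j-2g_je_ju_{j+1},\qquad e_j\gamma_j^+=2e_j^2g_{j+1}u_j-We_ju_{j+1}.$$

Hence $v_j^T(\tilde y_j+\tilde y_{j-1})=W\tilde u_j-2g_je_j\gamma_j^+=\Delta_ju_j$. It follows that

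$$\begin{aligned}y_j^T\tilde y_j-y_{j-1}^T\tilde y_{j-1}&=\tfrac12(y_j+y_{j-1})^T(\tilde y_j-\tilde y_{j-1})+\tfrac12(y_j-y_{j-1})^T(\tilde y_j+\tilde y_{j-1})\\&=\tfrac12\big(\tilde u_j^2+\Delta_ju_j^2\big).\end{aligned}$$

Next we vary $n$ at fixed $j$. By (3.8),

$$\partial_n\tilde y_j=-e_jR(u_jv_{j+1}+u_{j+1}v_j)=(-1)^jR\Sigma(B-s)y_j.$$

Since $\Sigma B=-B\Sigma$, the symmetric part of $R\Sigma(B-s)$ is

$$-\tfrac12\Sigma\big[(B+s)^{-1}(B-s)+(B+s)(B-s)^{-1}\big]=-M.$$

Changing $n$ from $n_j$ to $n_{j+1}$ therefore adds $-(-1)^j(n_{j+1}-n_j)y_j^TMy_j$ to $y_j^T\tilde y_j$. Alternating the two steps proves the claim. ∎

A lower bound on the energy now produces a model.

**Lemma 3.3.** *Suppose that in the extended run the $e_j$ and $n_j$ are bounded and $0<\omega_-\le\omega_j\le\omega_+$. Suppose that for each real $s$ with $s^2\notin\Lambda_\delta$ there is $\eta>0$ such that $H_j\ge\eta\sum_{i\le j}u_i^2$ for all large $j$. (If $J$ is finite, require this only for its eigenvalues and for $j=m$.) Then the run has a model of radius $\delta$ and distortion $\sqrt{\omega_+/\omega_-}$, of order at most $2k+1$.*

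*Proof.* Let $\nu$ be the spectral measure of $J$ at the first coordinate. We show that $\nu$ is supported on $\{s:s^2\in\Lambda_\delta\}$.

If $J$ is finite, this follows from $H_m=0$. In that case $J$ is nonsingular, so it has even order and the run stopped with a zero residual.

If $J$ is infinite, put $S_j=\sum_{i\le j}P_i(s)^2$. For $s^2\notin\Lambda_\delta$ and large $j$, Lemma 3.2 gives $\eta S_{j-1}\le C(S_{j+1}-S_{j-1})$, so $S_j$ grows exponentially. But $\int\sum_j(j+1)^{-2}P_j^2\,d\nu<\infty$, so $S_j$ grows at most polynomially for $\nu$-almost every $s$. This proves the support claim.

Let $\mu$ be the image of $c_0\nu$ under $s\mapsto s^2$. The recurrence defines polynomials with $r_j=\rho_j(A)r_0$ and $p_j=\pi_j(A)r_0$. The calculation behind (3.1) shows that

$$\rho_j(s^2)=(-1)^j\sqrt{c_j/c_0}\,P_{2j}(s),\qquad s\,\pi_j(s^2)=(-1)^j\sqrt{d_j/c_0}\,P_{2j+1}(s).$$

So $\int\rho_j^2\,d\mu=c_j$ and $\int z\pi_j^2\,d\mu=d_j$. By induction, exact CG for multiplication by $z$ on $L^2(\mu)$, with right-hand side $1$, produces the scalars of the extended run.

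This operator is bounded and coercive, so exact CG converges. Its squared errors are

$$\hat E_j=\int z^{-1}\rho_j^2\,d\mu=\sum_{i\ge j}\alpha_ic_i.$$

In the infinite case $c_j\to0$, and hence $r_j\to0$. In both cases Lemma 2.3 gives $E_j=\sum_{i\ge j}\alpha_ic_i\omega_i$. Thus $\omega_-\hat E_j\le E_j\le\omega_+\hat E_j$, which gives the distortion.

By Carathéodory's theorem, some positive measure on at most $2k+1$ points of $\operatorname{supp}\mu$ has the same integrals of $z^{-1},1,\dots,z^{2k-1}$ as $\mu$. These integrals determine $c_j,d_j$ for $j<k$ and $\hat E_j$ for $j\le k$. Take $\hat A$ diagonal with these points as entries, and let $\hat b$ hold the square roots of the weights. ∎

### 3.3. Arbitrary Errors

The following bound allows the errors to depend on the iterates in any way.

**Theorem 3.4.** *Every run of Algorithm 1 with variation $V<1$ has a model with*

$$\delta=\frac{4V}{1-V},\qquad\Gamma=\sqrt{\frac{1+V}{1-V}}.$$

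*In particular, this applies to every run of accuracy $\varepsilon$ with $(4k-1)\varepsilon<1$, with $V$ bounded by (2.1).*

*Proof.* Scaling all $c_j,d_j$ by one constant changes neither the iterates nor $V$, so assume $n_0=1$. Extend the run by repeating its last ratio. Put $V_j=\sum_{i<j}|n_{i+1}-n_i|\le V$. All $n_j$ and $\omega_j$ lie in $[1-V,1+V]$.

Let $t>0$. By (3.4), $\sqrt{\Delta_j(-t)}$ and $\sqrt{\Delta_{j+1}(-t)}$ are the lengths of the planar vectors $(2f_j-n,\sqrt{Q_j})$ for $n=n_j$ and $n=n_{j+1}$. The triangle inequality gives $\sqrt{\Delta_j(-t)}\le1+V_j$, so

$$Q_j(t)\le(1+V)^2\qquad\text{for all }j\text{ and }t.$$

By (3.2), the $e_j$ are bounded.

Now fix $z=s^2\notin\Lambda_\delta$. Put $F=(1+V)\sqrt{K^2-1}$ and $G=\sqrt{1+F^2}$, so that $G\ge K$. By (1.1), $2FV<1-V^2$, and hence $4G^2V^2<(1+V^2)^2$. Therefore

$$\eta:=1-2GV+V^2>0\qquad\text{and}\qquad GV<1.$$

By (3.5), $q_j(z)\le F^2$; this is trivial for $z=0$. Apply the triangle inequality again, now to the vectors $(2f_j-n,\sqrt{F^2-q_j})$. It gives $\sqrt{\Delta_j+F^2}\ge G-V_j>0$. With $\theta_j=G(V-V_j)$, we obtain

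$$\Delta_j\ge1-2GV_j+V_j^2=\eta+(V-V_j)(2G-V-V_j)\ge\eta+\theta_j^2.$$

The last step uses $G^2V\le G\le2G-V$ and $G^2V_j\ge V_j$.

It follows that $\frac12(\tilde u_i^2+\Delta_iu_i^2)\ge\theta_iu_i\tilde u_i+\frac\eta2u_i^2$. By (3.6) and summation by parts,

$$\sum_{i\le j}\theta_iu_i\tilde u_i=\theta_j\|y_j\|^2+G\sum_{i<j}|n_{i+1}-n_i|\,\|y_i\|^2.$$

Since $\|M\|\le G$, this dominates the second sum in (3.7). Thus $H_j\ge\frac\eta2\sum_{i\le j}u_i^2$, and Lemma 3.3 applies. ∎

Only changes in the ratios enter the theorem. A bias common to all calls costs nothing, and a small monotone drift stays harmless for arbitrarily many iterations.

### 3.4. Unbiased Errors

Write $1/n_j=1+\zeta_j$, and let $\mathcal F_{j-1}$ describe the calls before call $j$. We call the errors *unbiased* if $\mathbb E[\zeta_j\mid\mathcal F_{j-1}]=0$. Stochastic rounding of the returned scalar has this property.

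**Theorem 3.5.** *There are absolute constants $C,c>0$ with the following property. Suppose the errors are unbiased and $|\zeta_j|\le\varepsilon\le1/2$. For every $\delta\in(0,1]$, the run has a model of radius $\delta$ and distortion $2$, except with probability at most*

$$C\,k^2\delta^{-1}\log(2\kappa)\,\exp\!\Big(-\frac{c\,\delta^2}{k\varepsilon^2}\Big).$$

*Proof.* All implied constants are absolute. We may assume $k\varepsilon^2\le a_0\delta^2$ for a small absolute constant $a_0$, since otherwise the bound is vacuous for suitable $C$ and $c$.

Extend the run with $n_j=1$ for $j\ge2k$. Put $\xi_j=n_j-1$, and $\xi_j=0$ after a stop. Then $|\xi_j|\le2\varepsilon$ and $|\mathbb E[\xi_j\mid\mathcal F_{j-1}]|\le2\varepsilon^2$. For $z\notin\Lambda_\delta$ we have $K(z)\le3/\delta$.

We use the matrix Azuma inequality [15, Theorem 7.1]. It states that $\ell$ symmetric martingale differences of order $d$ and norm at most $L$ have a sum of norm at least $t$ with probability at most $2d\exp(-t^2/(8\ell L^2))$. After subtracting conditional means, it gives the following.

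> $(\ast)$ Suppose $2k$ adapted symmetric matrices of order at most $2k$ have norms $O(\varepsilon/\delta)$ and conditional means of norm $O(\varepsilon^2/\delta)$. Then their sum has norm at most $1/100$, except with probability $4k\exp(-c\delta^2/(k\varepsilon^2))$.

For scalars, stopping the sum at its first exit extends $(\ast)$ to all partial sums. Since $\omega_j=2+2\sum_{i\le2j}(-1)^i\xi_i-n_{2j+1}$, one application gives $\omega_j\in[1/2,2]$ for all $j$.

*Step 1: the invariant at one point.* Let $D_j=(2f_j-1)^2-q_j$, with $D_{-1}=1$. Let $h_j$ be the Rayleigh quotient of $B^2(B^2-z)^{-1}$ at $v_j$. Equations (3.3) and (3.4) give

$$D_j-D_{j-1}=4\xi_j(f_j-f_{j-1})=4\xi_j(h_j-2f_{j-1})+4\xi_j^2h_j. \tag{3.9}$$

By (3.1), the vector $e_{j-1}v_j$ is known before call $j$. So $h_j$ and $f_{j-1}$ are $\mathcal F_{j-1}$-measurable.

Fix a positive $z_0\notin\Lambda_\delta$. Then $|h_j(\pm z_0)|\le3/\delta$. As long as $|D_{j-1}(\pm z_0)-1|\le1/100$, we have $Q_{j-1}(z_0)\le2$, and (3.5) gives $f_{j-1}(\pm z_0)=O(1/\delta)$. Stop both sums at the first violation and apply $(\ast)$ to each. Outside the exceptional events, for all $j$,

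$$|D_j(\pm z_0)-1|\le\tfrac1{100},\qquad Q_j(z_0)\le2,\qquad f_j(z_0)=O(1/\delta). \tag{3.10}$$

In particular the $e_j$ are bounded.

*Step 2: the second sum in the energy.* For an arbitrary sequence $u$, use the coordinates $a_i=(u_i+\tilde u_i)/2$, $0\le i<2k$. Then $y_i=Y_ia$, where

$$Y_ia=Y_{i-1}a+\frac{2}{1+n_i}\big(a_i-v_i^TY_{i-1}a\big)v_i.$$

Since $u_i\tilde u_i\le a_i^2$, (3.6) gives $\|Y_i\|\le1$. The direction of $v_i$ is $\mathcal F_{i-1}$-measurable, so $Y_i$ is within $O(\varepsilon)$ of an $\mathcal F_{i-1}$-measurable matrix. Therefore $(\ast)$ applies to

$$T(z)=\sum_{i<2k}(-1)^i\xi_i\big(Y_i^TM(z)Y_i+Y_{i-1}^TM(z)Y_{i-1}\big),$$

and gives $\|T(z_0)\|\le1/100$ outside one more exceptional event.

For $u_i=P_i(s)$ and $j\ge2k$, regrouping the second sum in (3.7) gives

$$H_j=\tfrac12\sum_{i\le j}\big(\tilde u_i^2+\Delta_iu_i^2\big)+a^TT(z)a. \tag{3.11}$$

If $J$ is finite, the same formula holds at $j=m$, because $y_m=0$.

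*Step 3: all points.* For $z\ge0$ outside $\Lambda_\delta$, put

$$\phi(z,z_0)=\max_\lambda\frac{\sqrt\lambda\,(\lambda+z_0)\,|z-z_0|}{\sqrt{z_0}\,|\lambda-z|\,|\lambda-z_0|}.$$

The resolvent identity, the Cauchy–Schwarz inequality and $2\sqrt{\lambda z_0}\le\lambda+z_0$ give

$$|f_j(z)-f_j(z_0)|\le\tfrac12\phi\sqrt{Q_j(z_0)},\qquad\|M(z)-M(z_0)\|\le\phi. \tag{3.12}$$

We have $\phi\le6/(\delta\sqrt k)$ in each of three cases:

- $|\log(z/z_0)|\le\delta/\sqrt k$, because $\phi\le3\delta^{-2}|z-z_0|/\sqrt{zz_0}$;
- $z\le z_0=\lambda_{\min}/(4k)$, because then $\phi\le3\sqrt{z_0/\lambda_{\min}}$;
- $z\ge z_0=4k\lambda_{\max}$, because then $\phi\le2\sqrt{\lambda_{\max}/z_0}$.

The two points $\lambda_{\min}/(4k)$ and $4k\lambda_{\max}$ lie outside $\Lambda_\delta$. Divide the interval between them into cells of logarithmic length at most $\delta/\sqrt k$. From each cell not contained in $\Lambda_\delta$, choose a point outside $\Lambda_\delta$. With the two endpoints, this gives a deterministic net of $O(k\delta^{-1}\log(2\kappa))$ points. A union bound over the net gives the stated probability.

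On the remaining event, take any $z\ge0$ outside $\Lambda_\delta$ and a net point $z_0$ as above. By (3.9), (3.10) and (3.12), the quantities $D_j$ and $T$ differ from their values at $z_0$ by $O(k\varepsilon\phi)=O(\sqrt{a_0})$. Also $f_j(z)=O(1/\delta)$, so

$$\Delta_j-D_j=-2\xi_j(2f_j-1)+\xi_j^2=O(\sqrt{a_0}).$$

For small $a_0$, we get $\Delta_j(z)\ge1/2$ for all $j$ and $\|T(z)\|\le1/10$. Since $a_i^2\le(u_i^2+\tilde u_i^2)/2$, (3.11) yields $H_j\ge\frac15\sum_{i\le j}u_i^2$. Lemma 3.3 applies. ∎

### 3.5. Tolerance Selection

The two theorems determine an accuracy for the kernel from the needs of the solver.

**Corollary 3.6.** *Let $\tau\in(0,1)$ and $k=\lceil\sqrt\kappa\ln(4/\tau)\rceil$, and run Algorithm 1 with accuracy $\varepsilon$.*

1. *If $\varepsilon\le1/(28k)$, then $\mathcal E_k\le\tau$.*
2. *If the errors are unbiased, $\beta\in(0,1)$ and $\varepsilon^{-2}\ge C'k\log(2k/\beta)$ for a suitable absolute constant $C'$, then $\mathcal E_k\le\tau$ with probability at least $1-\beta$.*

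*Proof.* In the first case (2.1) gives $V\le4k\varepsilon\le1/7$, so Theorem 3.4 gives a model with $\delta\le2/3$ and $\Gamma\le2$. In the second case Theorem 3.5 gives such a model, using $\kappa\le k^2$. Since $\Lambda_{2/3}\subset[\lambda_{\min}/2,\,2\lambda_{\max}]$, Chebyshev polynomials in (2.2) give $\mathcal E_k\le4e^{-k/\sqrt\kappa}\le\tau$. ∎

Here $\varepsilon$ is the relative error of the returned scalar. For **qdot**, the relative bound in [4] requires a no-cancellation hypothesis that can fail for $p^TAp$. If a kernel guarantees only the absolute error $\varepsilon'|p|^T|Ap|$, the Kantorovich inequality gives $\varepsilon\le\varepsilon'(\kappa+1)/(2\sqrt\kappa)$. The nominal tolerances of one or more used in the experiments of [4] are outside our a priori bounds. Theorem 3.4 applies to such a run only if its realized variation is below one.

## 4. Tightness of the Error Bounds

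### 4.1. Number of Iterations

The condition $(4k-1)\varepsilon<1$ cannot be relaxed, and a single error pattern shows this for all systems.

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$, and let $k_*$ be the least integer with $(4k_*-1)\varepsilon\ge1$. Suppose that $c_j=(1+\varepsilon)r_j^Tr_j$ and $d_j=(1-\varepsilon)p_j^TAp_j$ for all $j$. Then, for every system, $\mathcal E_k\ge\mathcal E_{k-1}$ for all $k\ge k_*$. No iterate has smaller $A$-norm error than iterate $k_*-1$ of exact CG.*

*Proof.* Equation (2.3) gives $\omega_{k-1}=(1-(4k-1)\varepsilon)/(1-\varepsilon^2)$, which is nonpositive for $k\ge k_*$. Lemma 2.3 proves the first claim. The iterates $x_0,\dots,x_{k_*-1}$ lie in the affine Krylov space over which iterate $k_*-1$ of exact CG minimizes the error. ∎

For each $j$ and $\kappa>1$, some system with condition number $\kappa$ attains the Chebyshev bound at iteration $j$ of exact CG [8, Section 3.1]. Its relative error is then at least $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^j$. Take $j=k_*-1\le1/(2\varepsilon)$. On this system, Theorem 4.1 gives

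$$\mathcal E_k\ge\exp\!\Big(-\frac1{\varepsilon(\sqrt\kappa-1)}\Big)\qquad\text{for all }k.$$

Combined with Corollary 3.6, this settles the worst-case tolerance. For $\kappa\ge2$ and $\tau\le1/2$, the largest $\varepsilon$ that guarantees the reduction $\tau$ on all systems with condition number $\kappa$ is

$$\Theta\!\left(\frac1{\sqrt\kappa\,\log(1/\tau)}\right),$$

even if arbitrarily many iterations are allowed.

### 4.2. Radius of the Model

The scalar system $A=1$ already limits every possible model.

**Theorem 4.2.** *Let $A=1$, and let $\delta_k$ be the infimum of the radii of all models for a run of $k$ iterations.*

1. *If $n_0=1$ and $n_j=1-V$ for $j\ge1$, where $0<V<1$, then $\liminf_k\delta_k\ge4V/(1-V^2)$.*
2. *For the errors of Theorem 4.1 with $(4k-1)\varepsilon<1$, we have $\delta_k\ge k\varepsilon$.*
3. *If the $\zeta_j$ are independent and uniform on $[-\varepsilon,\varepsilon]$, $k$ is large and $k\varepsilon^2\le1$, then $\delta_k\ge c\,\varepsilon\sqrt k$ with probability at least $1/2$, for an absolute $c>0$.*

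*Proof.* By (3.3), $f_j(0)=n_j-n_{j-1}+\dots\pm n_0$. For $A=1$ we also have $e_j=|f_j(0)|/\sqrt{n_jn_{j+1}}$. In all three cases these sums are nonzero (almost surely in the third), so the run does not stop.

In the first case, $e_{2j}=1/(1-V)$ for $j\ge1$, and $e_{2j+1}=V/(1-V)$. For any model, the leading block $J_{2k}$ of order $2k$ of $J$ is a compression of the analogue of $B$ for $\hat A$. Hence $\|\hat A\|\ge\|J_{2k}\|^2$. The Rayleigh quotient of $J_{2k}$ at the all-ones vector tends to $\rho=(1+V)/(1-V)$, and $\rho-1/\rho=4V/(1-V^2)$.

For the other cases, recall that in exact CG the number $d_j/c_j$ lies between the extreme eigenvalues. With $e=e_{2k-2}$, this gives $\delta_k\ge|e-1/e|$. In the second case $e=(1-(2k-1)\varepsilon)/\sqrt{1-\varepsilon^2}$ and $\varepsilon<1/3$, so $1/e-e\ge2(1-e)\ge k\varepsilon$.

In the third case, $\delta_k<c\varepsilon\sqrt k$ confines $f_{2k-2}(0)$ to two intervals of length $O(c\varepsilon\sqrt k+\varepsilon)$. This variable is a sum of $2k-1$ independent terms, each with variance of order $\varepsilon^2$ and within $O(\varepsilon)$ of its mean. By the Berry–Esseen theorem the event has probability $O(c+k^{-1/2})$, which is below $1/2$ for small $c$ and large $k$. ∎

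The radius in Theorem 3.4 is thus optimal to within the factor $1+V$. The rate $\varepsilon\sqrt k$ in Theorem 3.5 is optimal up to its logarithmic factor.

## 5. Conclusion

When only its dot products are approximate, CG has a relative backward error that does not depend on the condition number, up to a sharp limit of about $1/(4\varepsilon)$ iterations. For a fixed error reduction, $\frac12\log_2\kappa+O(1)$ correct bits in each returned scalar are necessary and sufficient in the worst case. With unbiased errors, $\frac14\log_2\kappa+O(\log\log\kappa)$ bits suffice with high probability. We have not proved that this second count is necessary.

It remains open whether the radius $4V/(1-V)$ can be lowered to $4V/(1-V^2)$. A further step would be to combine these relative bounds with rounding errors in the vector operations, which our analysis does not cover.

## References

1. M. Al-Baali, *Descent property and global convergence of the Fletcher–Reeves method with inexact line search*, IMA J. Numer. Anal., 5 (1985), pp. 121–124.
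2. J. Barlow and J. Demmel, *Computing accurate eigensystems of scaled diagonally dominant matrices*, SIAM J. Numer. Anal., 27 (1990), pp. 762–791.
3. T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268.
4. J. Diffenderfer, D. Osei-Kuffuor, and H. Menon, *QDOT: Quantized dot product kernel for approximate high-performance computing*, arXiv:2105.00115.
5. S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint, *Exploiting variable precision in GMRES*, arXiv:1907.10550.
6. S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint, *Minimizing convex quadratics with variable precision conjugate gradients*, arXiv:1807.07476.
7. A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.
8. A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.
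9. A. V. Knyazev, *Two-sided bounds on minimal lifted backward errors and bright-dark geometry of Lanczos ghost clusters*, arXiv:2612.49607.
10. J. Moser and A. P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 139 (1991), pp. 217–243.
11. C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.
12. C. C. Paige, *A useful form of unitary matrix obtained from any sequence of unit 2-norm n-vectors*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 565–583.
13. M. Sinha, *Finite-precision symmetric Krylov methods: Exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066.
14. G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*, AMS, 2000.
15. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.
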